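# The Critical Imbalance of an Excitatory Perceptron Learning Random Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Sacramento, Wichert and van Rossum proved that a perceptron with excitatory synapses converges when depression exceeds potentiation by a sufficiently small imbalance $\lambda$. We turn this sufficient condition into a two-sided result. We consider $\alpha N$ independent uniform $\pm1$ patterns, with $\alpha\in(0,1)$ fixed and $N\to\infty$, zero initial weights and a small learning rate. Write $\lambda=\ell/\sqrt N$, and let $\ell_c(\alpha)$ be the Berg–Engel value of a random matrix game. For $\ell<\ell_c$, under random or weakest-first presentation, we improve the bound on the learning time from order $(\ell_c-\ell)^{-2}$ to order $(\ell_c-\ell)^{-1}$. Under weakest-first presentation this order is exact, and learning never finishes for $\ell>\ell_c$. Under random presentation we prove that, above a second value $\ell_+(\alpha)$, the learning time is at least exponential in the inverse learning rate, although the task is solvable. The ratio $\ell_+/\ell_c$ is bounded, and it tends to one both as $\alpha\to0$ and as $\alpha\to1$.

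## Author Summary

A neuron that favours the weakening of synapses can store memories economically, but too strong a bias should prevent it from learning. Earlier theory guaranteed that a small bias is harmless and located the breakdown by simulation. For a large model neuron that slowly learns random patterns, we prove that the breakdown occurs. We locate it exactly when the neuron always rehearses its weakest memory. When rehearsal is random, we locate it up to a constant factor, which approaches one for lightly loaded and for nearly full neurons.

## Introduction

Synaptic transmission is metabolically expensive [1], which makes learning rules that economise on synapses attractive. Sacramento, Wichert and van Rossum [2] proposed a sign-constrained perceptron rule in which depression outweighs potentiation. Extending earlier convergence proofs [3–5], they showed that it stops whenever some solution has a large enough margin relative to its linear norm. They then identified the largest tolerable imbalance with the optimum of a linear program, and supported this by simulation.

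A convergence proof cannot justify that identification. The imbalance changes the updates but not the stopping condition, so the set of solutions is the same at every imbalance. To prove failure one must show that the trajectory avoids solutions that do exist.

The linear program itself is well studied, since it is a random zero-sum game. Berg and Engel [6] computed its value by the replica method. Cosson and Massoulié [7] bounded the Gaussian value up to constants, and Zhou [8] obtained limit laws for square and nearly square games, including sign matrices. Gaussian comparison gives exact asymptotics for related programs [9, 10]. On the dynamical side, a margin-dependent limit on weight decay appears in the convergence analysis of perceptrons with multiplicative shrinking [11]. We know of no earlier proof that the rule of [2] fails on random solvable tasks.

Here we prove such a converse, with the sharp constant at both ends of the load range. We also improve the learning time on the convergent side. Both results come from constructing regions of weight space that the dynamics is very unlikely to leave.

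## Results

### The model

The neuron must respond to $K=\lfloor\alpha N\rfloor$ patterns $x^k$, drawn independently and uniformly from $\{-1,1\}^N$. Pattern $k$ is *learned* if $w\cdot x^k\ge\theta\sqrt N$, where $\theta>0$. A *solution* is a vector $w\ge0$ for which all patterns are learned. Initially $w=0$. Presenting an unlearned pattern triggers the update

$$w\leftarrow[\,w+\epsilon(x^k-\lambda\mathbf 1)\,]_+ ,\tag{1}$$

and presenting a learned one has no effect. This is Eq 3 of [2], with rectification. Let $M\le\infty$ be the total number of updates.

In *random order*, patterns are presented independently and uniformly. In *min-over order* [12], a pattern with the smallest $w\cdot x^k$ is presented.

We set $\lambda=\ell/\sqrt N$ and let $N\to\infty$ with $\alpha\in(0,1)$ and $\ell\ge0$ fixed. Limits in $\alpha$ are taken afterwards. The learning rate is *small* if $\epsilon\sqrt N/\theta\to0$, which includes the choice $\theta=1$, $\epsilon=1/N$ of [2]. "With high probability" (w.h.p.) means with probability tending to one over patterns and presentations. We write $|w|$ for the $L_1$ (linear) norm and $\|w\|$ for the Euclidean norm.

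### A matrix game sets the scale of the imbalance

Define

$$\lambda_N=\max_{u\ge0,\ |u|=1}\ \min_k\ u\cdot x^k .\tag{2}$$

When optimised over the reference solution, the argument of [2] gives convergence for $\lambda<\lambda_N$, with a bound quadratic in $1/(\lambda_N-\lambda)$.

Let $Z$ be standard normal with distribution function $\Phi$, and put

$$G(t)=\mathbb E(Z+t)_+^2,\qquad b(t)=\frac{\mathbb E(Z+t)_+}{\sqrt{G(t)}}=\frac{d}{dt}\sqrt{G(t)} .$$

The equations

$$\Phi(-\nu)=\alpha\Phi(\kappa),\qquad G(\kappa)G(-\nu)=\Phi(\kappa)\Phi(-\nu)\tag{3}$$

have a unique solution with $\kappa,\nu>0$ (see Methods). Set

$$\ell_c(\alpha)=\frac{\kappa}{b(-\nu)}=\frac{\nu}{\sqrt\alpha\,b(\kappa)} .\tag{4}$$

This function is continuous and positive, and

$$\ell_c\sim\sqrt{\frac{2\ln(1/\alpha)}{\alpha}}\quad(\alpha\to0),\qquad \ell_c\sim\frac{\pi(1-\alpha)}{\sqrt8}\quad(\alpha\to1).\tag{5}$$

**Proposition 1.** *In probability, $\sqrt N\lambda_N\to\ell_c(\alpha)$. W.h.p. every maximiser in Eq 2 satisfies $\|u\|\le C(\alpha)/\sqrt N$.*

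The limit is the one computed in [6], in different variables. We use it as a tool and include a proof for sign patterns.

### Learning is faster than the classical bound

**Theorem 1.** *There is $C=C(\alpha)$ such that, for every $0\le\ell<\ell_c$, the following hold w.h.p.*

*(a) For every learning rate and every order of presentation,*
$$M\le \frac{C\,(N+\theta\sqrt N/\epsilon)}{(\ell_c-\ell)^2}.$$

*(b) For a small learning rate, in random or min-over order,*
$$M\le \frac{C\,\theta\sqrt N}{\epsilon\,(\ell_c-\ell)} .$$

*(c) For a small learning rate, in min-over order, $M\ge\theta\sqrt N/[C\epsilon(\ell_c-\ell)]$. If also $\ell>0$, the final linear norm is at most $\ell_c/\ell+o(1)$ times the least linear norm of any solution.*

Part (a) is the classical argument combined with Proposition 1. Part (b) halves the exponent. Part (c) shows that in min-over order the new exponent is exact, and that the rule approaches the $L_1$ optimum as $\ell\uparrow\ell_c$.

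### Excess depression traps the learning dynamics

Solutions exist w.h.p. at every load $\alpha<1$, whatever the imbalance. The next two theorems show that the rule can fail to find them.

**Theorem 2.** *Let $\ell>\ell_c(\alpha)$. For a small learning rate in min-over order, w.h.p. $M=\infty$.*

For random order, call $(\alpha,\ell)$ *trapping* if there is $c>0$ such that, for every small learning rate, w.h.p.

$$M>\exp(c\,\theta/\epsilon).$$

With the parameters of [2], this means more than $e^{cN}$ updates.

**Theorem 3.** *(a) There is an absolute constant $C$ such that $(\alpha,\ell)$ is trapping whenever*

$$\alpha\ell^2\ge2\ln(1/\alpha)+C\ln\ln(3/\alpha).\tag{6}$$

*(b) For every $\eta>0$ there is $\alpha_0<1$ such that $(\alpha,\ell)$ is trapping whenever $\alpha_0<\alpha<1$ and $\ell\ge(1+\eta)\ell_c(\alpha)$.*

Let $\ell_+(\alpha)$ be the infimum of those $\ell_0$ for which all $\ell>\ell_0$ are trapping. Theorems 1 and 3, Eq 5 and the continuity of $\ell_c$ give the following.

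**Corollary.** *There is an absolute constant $C$ with $\ell_c\le\ell_+\le C\ell_c$ at every load. Moreover, $\ell_+/\ell_c\to1$ both as $\alpha\to0$ and as $\alpha\to1$.*

For slow learning in random order, the critical imbalance is therefore asymptotic to

$$\sqrt{\frac{2\ln(1/\alpha)}{K}}\ \text{ at low load},\qquad \frac{\pi(1-\alpha)}{\sqrt{8N}}\ \text{ near capacity}.$$

## Discussion

For small learning rates, the linear program used in [2] gives the true threshold of min-over learning at every load. It also gives the threshold of randomly ordered learning, asymptotically, at both ends of the load range.

The mechanisms at the two ends differ. Near capacity, every approximate solution has nearly the same ratio of linear to Euclidean norm, and depression halts growth before the weights are large enough. At low load, the weight concentrates on a few synapses. These make the neuron respond to a small minority of patterns, which then stop triggering updates. Losing their contribution is enough to cancel further growth.

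We have not proved that $\ell_+=\ell_c$ at any fixed load. The converse also does not cover cyclic presentation or larger learning rates. Finally, we do not treat the variant of [2] that depresses synapses after learned patterns.

## Methods

### Conventions

We measure weights in units of $\theta\sqrt N$. The threshold becomes $1$ and the step becomes $\delta=\epsilon/(\theta\sqrt N)$. A small learning rate means $\delta N\to0$, and $\theta/\epsilon=1/(\delta\sqrt N)$.

Let $X$ have rows $x^k$, and put $h_k=w\cdot x^k$ and $z^k=x^k-\lambda\mathbf 1$. For large $N$ we have $\|z^k\|\le2\sqrt N$. An update $w\to w^{\rm new}$ then satisfies $w\cdot z^k<1-\lambda|w|$ and

$$\|w^{\rm new}\|^2\le\|w\|^2+2\delta\,w\cdot z^k+4\delta^2N,\qquad v\cdot w^{\rm new}\ge v\cdot w+\delta\,v\cdot z^k\quad(v\ge0).\tag{7}$$

When $\lambda_N>0$, the least linear norm of a solution is $1/\lambda_N$. Hence every solution has

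$$\|w\|\ge1/(\sqrt N\lambda_N).\tag{8}$$

A *sign matrix* has independent uniform $\pm1$ entries, and $\Gamma$ denotes a standard Gaussian matrix. In size $n\times m$, both have operator norm at most $3\sqrt{\max(n,m)}$ w.h.p., with moments of the same order.

We use Gordon's inequality in the following form [13, Theorem 3]. For compact sets, continuous $\psi$ and independent standard Gaussian vectors $g,g'$,

$$\mathbb P\Big(\min_x\max_y\,[y\cdot\Gamma x+\psi(x,y)]<t\Big)\le2\,\mathbb P\Big(\min_x\max_y\,[\|y\|\,g\cdot x+\|x\|\,g'\cdot y+\psi(x,y)]\le t\Big).\tag{9}$$

### A barrier criterion

In random order, each update uses a uniformly chosen unlearned pattern. The following is a version of Hajek's drift argument [14].

**Lemma 1.** *Let $F_1,\dots,F_r$ be functions on $\mathbb R^N$, and let $r$, $B\ge1$ and $a_j<b_j$ be independent of $N$. Put $\Omega=\{w\ge0:F_j(w)\le b_j\text{ for all }j\}$. Assume:*

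1. *$F_j(0)\le a_j$, and $F_j(y_+)\le F_j(y)$ for all $y$.*
2. *Within distance $1$ of $\Omega$, the gradient $\nabla F_j$ is $B$-Lipschitz and has norm at most $B$.*
3. *If $w\in\Omega$ is not a solution and $F_j(w)>a_j$, there are numbers $\xi_k\ge\nabla F_j(w)\cdot z^k$, indexed by the unlearned patterns, with mean at most $-1/B$, mean square at most $B$, and maximum at most $B\sqrt N$.*

*Then there is $c>0$ such that, for a small learning rate in random order, w.h.p. none of the first $\exp(c/(\delta\sqrt N))$ updates leaves $\Omega$.*

*Proof.* In the situation of assumption 3, an update increases $F_j$ by at most $\delta\xi_k+2B\delta^2N$. Put $\beta=1/(B\delta\sqrt N)$. Since $e^y\le1+y+y^2$ for $y\le1$,

$$\mathbb E\,e^{\beta(F_j(w^{\rm new})-F_j(w))}\le\exp\Big(-\frac1{B^2\sqrt N}+\frac1{BN}+\frac{2\delta N}{\sqrt N}\Big)\le1$$

for large $N$.

Any update from $\Omega$ increases $F_j$ by at most $2B\delta\sqrt N=o(1)$. So an excursion above $a_j$ starts below $(a_j+b_j)/2$. Stop it when it returns to $F_j\le a_j$, leaves $\Omega$ or reaches a solution. By the maximal inequality for supermartingales, it exceeds $b_j$ with probability at most $e^{-\beta(b_j-a_j)/2}$. A union bound over $j$ and the starting time completes the proof. ∎

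### Three properties of random patterns

In this subsection $A$ is an $n\times m$ sign matrix and $n/m\to a\in(0,\infty)$. The first lemma uses the familiar net argument for compressible vectors [15].

**Lemma 2.** *There is $C=C(a)$ such that w.h.p., for all $y\in\mathbb R^m$,*
$$|(Ay)_+|\ge n\|y\|/8-C\sqrt m\,|y| .$$

*Proof.* For a fixed unit $y$, each $(Ay)_j$ is symmetric, with variance $1$ and fourth moment at most $3$. Its positive part therefore has mean at least $1/(2\sqrt3)$. So $|(Ay)_+|\ge n/4$ except with probability $e^{-cn}$.

A unit vector with $|y|\le\eta\sqrt m$ is within $\sqrt\eta$ of its restriction to its $\lceil\eta m\rceil$ largest entries. The set of these unit vectors thus contains a $4\sqrt\eta$-net of size $\exp(O(m\eta\ln(1/\eta)))$. For small $\eta$, a union bound and the operator norm bound give $|(Ay)_+|\ge n/8$ on the whole set. For the remaining unit vectors, the claimed lower bound is negative once $C$ is large. ∎

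The second lemma is a Lindeberg comparison of the kind used in [16, 17].

**Lemma 3.** *Let $V$ be a nonempty set of vectors with $\|v\|\le1$ and $\|v\|_\infty\le m^{-2/5}$. Let $f_j\ge0$ be $C^3$ functions with $f_j(0),|f_j''|,|f_j'''|\le B$ and $f_j'^2\le B(1+f_j)$. Put*
$$\Lambda(A)=\inf_{v\in V}\frac1n\sum_jf_j((Av)_j).$$
*Then $\mathbb E\Lambda(A)-\mathbb E\Lambda(\Gamma)\to0$, uniformly in $V$ and $(f_j)$ for fixed $B$.*

*Proof.* The assumptions give $f_j(t)\le C(1+t^2)$ and $|f_j'(t)|\le C(1+|t|)$. Take a $\rho$-net of $V$ with at most $(3/\rho)^m$ points. Replace $\Lambda$ by

$$\Lambda_\beta=-\frac1{\beta n}\ln\sum_{v\in\text{net}}\exp\Big(-\beta\sum_jf_j((Av)_j)\Big).$$

For either matrix, the expected error is $O(\rho+\beta^{-1}\ln(3/\rho))$.

Write $\langle\cdot\rangle$ for the associated Gibbs average, and $\langle\cdot\rangle_j$ for the average with row $j$ omitted from the exponent. Differentiation gives

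$$\Big|\frac{\partial^3(n\Lambda_\beta)}{\partial A_{ji}^3}\Big|\le C_\beta m^{-6/5}\big\langle(1+f_j)^{3/2}\big\rangle\le C_\beta m^{-6/5}\big\langle(1+f_j)^{3/2}\big\rangle_j .$$

The second inequality holds because $(1+f)^{3/2}$ increases with $f$ while $e^{-\beta f}$ decreases.

Now replace the entries by Gaussians one at a time, expanding about $A_{ji}=0$. Terms up to second order agree in expectation. The measure $\langle\cdot\rangle_j$ is independent of row $j$, and $f_j$ grows at most quadratically, so each remainder has expectation $O_\beta(m^{-6/5})$. The total change in $\mathbb E\Lambda_\beta$ is $O_\beta(m^{-1/5})$. Let $m\to\infty$, then $\beta\to\infty$, then $\rho\to0$. ∎

**Lemma 4.** *Suppose $s,t\in\mathbb R$ satisfy $a\,G(t)G(s)\le\Phi(s)^2$. Then there is a random $v\ge0$ such that, in probability, $|v|/\sqrt m\to b(s)$ and $\|(t\mathbf 1-Av)_+\|/\sqrt m\to0$.*

*Proof.* Fix $t'<t$ and $\eta>0$. Let $V_0$ consist of the unit vectors $v\ge0$ with $\|v\|_\infty\le m^{-2/5}$ and $\big||v|/\sqrt m-b(s)\big|\le\eta$. For a Gaussian vector $g$, the normalisation of $(g+s\mathbf 1)_+$ lies in $V_0$ w.h.p. Since $\mathbb E\,Z(Z+s)_+=\Phi(s)$, w.h.p.

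$$\max_{v\in V_0}g\cdot v-\|(t'\mathbf 1-g')_+\|\ge\sqrt m\Big(\frac{\Phi(s)}{\sqrt{G(s)}}-\sqrt{aG(t')}-o(1)\Big)>0 .$$

By Eq 9, w.h.p. every unit $y\ge0$ admits $v\in V_0$ with $y\cdot(\Gamma v-t'\mathbf 1)\ge0$. By separation, the convex hull $V$ of $V_0$ then contains $v$ with $\Gamma v\ge t'\mathbf 1$.

Apply Lemma 3 with $f(x)=r^4/(r^2+\eta)$, where $r=(t'-x)_+$. The Gaussian infimum is zero w.h.p. and has bounded second moment, so $\mathbb E\Lambda(A)\to0$. As $f\ge r^2-\eta$, w.h.p. some $v\in V$ has $\|(t'\mathbf 1-Av)_+\|^2\le2\eta n$. Let $\eta\to0$ and $t'\to t$ sufficiently slowly. ∎

### The value of the game

Put $\rho(t)=G(t)/\Phi(t)=\mathbb E[(Z+t)^2\mid Z+t>0]$. These conditional laws have monotone likelihood ratio, so $\rho$ increases strictly from $0$ to $\infty$, with $\rho(0)=1$. The second equation in Eq 3 reads $\rho(\kappa)\rho(-\nu)=1$, and makes $\nu$ a continuous increasing function of $\kappa$. Along this curve $\Phi(-\nu)/\Phi(\kappa)$ decreases strictly from $1$ to $0$. This gives existence, uniqueness and continuity in $\alpha$. The identity $t\,b(t)=\sqrt{\Phi(t)}\,(\rho(t)^{1/2}-\rho(t)^{-1/2})$ shows that the two expressions in Eq 4 agree.

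As $\alpha\to0$, we have $\kappa\to\infty$, $b(\kappa)\to1$ and $\nu^2\sim2\ln(1/\alpha)$. As $\alpha\to1$, we have $\nu\sim\kappa\to0$, because $\rho'(0)>0$, and $1-\alpha\sim4\kappa/\sqrt{2\pi}$. Since $b(0)=1/\sqrt\pi$, Eq 5 follows.

*Proof of Proposition 1.* Suppose $\lambda_N\ge0$ and let $u$ be optimal. Then $Xu\ge0$, and Lemma 2 for $-X$ gives $\|u\|\le C/\sqrt N$. By Eq 3, Lemma 4 applies to $-X^\top$ with $(s,t)=(\kappa,-\nu)$. It yields $y\ge0$ with $|y|=(b(\kappa)+o(1))\sqrt K$ and

$$\lambda_N|y|\le y\cdot Xu\le\nu+\|u\|\,\|(X^\top y-\nu\mathbf 1)_+\|=\nu+o(1).$$

So $\sqrt N\lambda_N\le\ell_c+o(1)$, which is also true if $\lambda_N<0$.

By the minimax theorem, some probability vector $q$ satisfies $X^\top q\le\lambda_N\mathbf 1$. Then $|(X^\top q)_+|=O(\sqrt N)$, and Lemma 2 gives $\|q\|=O(N^{-1/2})$. Lemma 4 for $X$, with $(s,t)=(-\nu,\kappa)$, yields $v\ge0$ with $|v|=(b(-\nu)+o(1))\sqrt N$ and

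$$\lambda_N|v|\ge q\cdot Xv\ge\kappa-o(1).$$

This is the matching lower bound. ∎

### Learning times and the min-over threshold

*Proof of Theorem 1(a).* Let $w(m)$ be the weights after $m$ updates, and let $u$ be optimal in Eq 2. By Eq 7 and Proposition 1,

$$\delta m(\lambda_N-\lambda)\le u\cdot w(m)\le C\|w(m)\|/\sqrt N .\tag{10}$$

Eq 7 also gives $\|w(m)\|^2\le m(2\delta+4\delta^2N)$. Combining the two proves the claim. ∎

*Proof of Theorem 1(b).* For $\ell\le\ell_c/2$ this follows from (a), so let $\ell>\ell_c/2$. We confine the weights to a ball whose radius $R$ depends only on $\alpha$. Suppose $R/2\le\|w\|\le R$.

If $\lambda|w|\ge2$, every update has $w\cdot z^k\le-1$, and we take $\xi_k=-1$.

Otherwise $|w|\le4\sqrt N/\ell_c$. For $R$ large, Lemma 2 gives

$$\sum_k(-h_k)_+\ge KR/16-4CN/\ell_c\ge2K .$$

Take $\xi_k=h_k<1$. Its mean over unlearned patterns is at most $-1$. Since $\sum_kh_k^2\le9NR^2$, Cauchy–Schwarz shows that at least $4K^2/(9NR^2)$ patterns are unlearned. So the mean square of $\xi_k$ is bounded.

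In random order, Lemma 1 with $F=\|w\|^2/2$ now gives $\|w\|\le R$ for $\exp(c/(\delta\sqrt N))$ updates. This is much larger than $1/\delta$, because $1/\delta\le(\delta\sqrt N)^{-2}$. In min-over order, both cases give $w\cdot z^k\le-1$, so by Eq 7 the ball is never left. Within the ball, Eq 10 allows at most $C'R/[\delta(\ell_c-\ell)]$ updates. ∎

*Proof of Theorem 1(c).* We follow the trajectory as in [12]. Let $v$ be a non-negative unit vector maximising $\Delta=\min_kv\cdot z^k$. Then $0<\Delta\le\sqrt N(\lambda_N-\lambda)$. A min-over update has $w\cdot z^k\le\Delta\|w\|$. With $t_m=\delta m\Delta$, induction using Eq 7 gives

$$t_m\le v\cdot w(m)\le\|w(m)\|\le t_m+2\delta\sqrt{Nm}.$$

By (b), $\delta M=O(1)$. Hence $\|w(m)-t_mv\|=o(1)$ uniformly for $m\le M$. Eq 8 forces $t_M\ge1/\ell_c-o(1)$, which is the lower bound on $M$.

Suppose $\lambda|w(M)|\ge1+\eta$ for a fixed $\eta>0$. The map $w\mapsto\lambda|w|$ is $\ell$-Lipschitz, so $\lambda|w(m)|\ge1$ throughout the final stretch on which $t_m\ge t_M-\eta/(2\ell)$. There $w\cdot z^k<0$, and $\|w\|^2$ grows by at most $4\delta^2NM=o(1)$. This contradicts $\|w(m)\|=t_m+o(1)$. Thus $|w(M)|\le(1+o(1))/\lambda$, while the least linear norm of a solution is $1/\lambda_N$. ∎

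*Proof of Theorem 2.* Choose $c_0>0$ small. If $|w|\le c_0\sqrt N\|w\|$, Lemma 2 gives $\min_kh_k\le-\|w\|/16$. Otherwise

$$\min_kw\cdot z^k\le(\lambda_N-\lambda)|w|\le-c_0(\ell-\ell_c-o(1))\|w\| .$$

In both cases $\min_kw\cdot z^k\le-c\|w\|$ for a fixed $c>0$. By Eq 7, the norm cannot increase while it exceeds $2\delta N/c$. It therefore stays below $2\delta N/c+2\delta\sqrt N=o(1)$ for ever, and Eq 8 excludes a solution. ∎

### Trapping near capacity

Zhou [8, Lemma 2.1] showed that nearly feasible directions of a square game have a fixed profile. We need a version that tolerates a small fraction of missing or badly violated constraints. The separation of large and small coordinates is the same as in that work.

**Lemma 5.** *For every $\eta\in(0,1)$ there is $\zeta>0$ such that the following holds w.h.p. when $1-\zeta\le\alpha<1$. Every unit $v\ge0$ with $\big||v|\sqrt{\pi/N}-1\big|\ge\eta$ has $v\cdot x^k\le-\zeta$ for at least $\zeta K$ patterns.*

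*Proof.* Fix a set $J$ of at most $N^{4/5}$ coordinates and a vector $p$ supported on $J$ with $\|p\|\le1$. Let $V$ consist of the vectors $v\ge0$ that vanish on $J$ and satisfy

$$\|v\|\le1,\quad\|v\|_\infty\le N^{-2/5},\quad\big|\|v\|^2+\|p\|^2-1\big|\le2/N,\quad\big||v|\sqrt{\pi/N}-1\big|\ge\eta/2 .$$

Assume $V$ is nonempty. All estimates below are uniform in $(J,p)$.

For $v\in V$ and real $t$, we have $-g\cdot v\le\|(t\mathbf 1-g)_+\|-t|v|$. Also $\sqrt{G(t)}=2^{-1/2}+t/\sqrt\pi+O(t^2)$. Using one small value of $t$ of each sign, we find $\omega=\omega(\eta)\in(0,0.1)$ such that w.h.p.

$$\min_{v\in V}g\cdot v\ge-(2^{-1/2}-3\omega)\sqrt N .$$

The entries of $S=\sqrt{1-\|p\|^2}\,g'-Xp$ are independent and symmetric, with variance $1$ and fourth moment at most $3$. Choose $B=B(\omega)$ large and put $\bar S_k=\min((S_k)_+,B)$. Then w.h.p. $\|\bar S\|\ge(2^{-1/2}-\omega)\sqrt K$. The vector $y=\bar S/\|\bar S\|$ satisfies $y\cdot S\ge\|\bar S\|$ and belongs to

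$$Y=\{y\in[0,2B/\sqrt K]^K:\|y\|\le1\}.$$

Choose $\zeta$ with $2\zeta+24B\sqrt\zeta<\omega$. Applying Eq 9 conditionally on $Xp$ gives, w.h.p.,

$$\min_{v\in V}\max_{y\in Y}\ -y\cdot(Xp+\Gamma v)\ge\omega\sqrt N .$$

W.h.p. also $\|Xp+\Gamma v\|\le6\sqrt N$ on $V$. If fewer than $4\zeta K$ entries of $Xp+\Gamma v$ were at most $-2\zeta$, the inner maximum would be at most $(2\zeta+24B\sqrt\zeta)\sqrt N$. So every $v\in V$ has at least $4\zeta K$ such entries.

Take a smooth $f:\mathbb R\to[0,1]$ equal to $1$ below $-2\zeta$ and to $0$ above $-\zeta$. Put

$$\Lambda=\min_{v\in V}\frac1K\sum_kf\big((p+v)\cdot x^k\big).$$

Lemma 3, applied conditionally on the columns in $J$, gives $\mathbb E\Lambda\ge4\zeta-o(1)$. Changing one pattern changes $\Lambda$ by at most $1/K$. By the bounded differences inequality, $\mathbb P(\Lambda<2\zeta)\le e^{-2\zeta^2K}$ for large $N$.

This survives a union bound over all $J$ and over $p$ in a $1/N$-net, since there are $\exp(O(N^{4/5}\ln N))$ choices. Finally, split a vector from the statement at height $N^{-2/5}$, and approximate its large part by a net point $p$. The large part has linear norm at most $N^{2/5}$, so the small part lies in $V$. The approximation changes each scalar product by at most $N^{-1/2}$. The average of $f$ is therefore at least $\zeta$, as required. ∎

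*Proof of Theorem 3(b).* It suffices to treat

$$\ell\ge\ell_c\,\frac{(1+\eta)(1+2\eta)}{(1-\eta)^2}$$

for arbitrary $\eta\in(0,1/2)$. Take $\zeta$ from Lemma 5 and put $R=\sqrt\pi/((1+2\eta)\ell_c)$. By Eq 5, $R\ge4/\zeta^2$ when $\alpha$ is close enough to $1$.

By Lemma 5, every solution satisfies $1/\lambda_N\le|w|\le(1+\eta)\|w\|\sqrt{N/\pi}$. So w.h.p. the ball of radius $R$ contains no solution.

Suppose $(1-\eta)R\le\|w\|\le R$. If $|w|\ge(1-\eta)\|w\|\sqrt{N/\pi}$, then $\lambda|w|\ge1+\eta$, and we take $\xi_k=-\eta$. Otherwise at least $\zeta K$ patterns have $h_k\le-\zeta R/2$. Take $\xi_k=1-\zeta R/2$ for these and $\xi_k=1$ for the other unlearned patterns. These numbers are bounded, with mean at most $1-\zeta^2R/2\le-1$. Lemma 1 with $F=\|w\|^2/2$ completes the proof. ∎

### Large synapses correlate with firing

At low load we must stop individual synapses from becoming large. The next lemma shows that such synapses tend to be active in the patterns that are already learned. Its link between local tail bounds and influences is in the spirit of Keller and Klein [18].

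**Lemma 6.** *Let $0<\mu\le1$ and $0<\gamma\le\mu/100$. Let $v\ge0$ satisfy $\|v\|\le1$ and $\|v\|_\infty\ge\mu$, and put $y_i=3(v_i-\mu/100)_+^2$. If $x$ is uniform on the cube and*
$$\{v\cdot x\ge1+\gamma\}\subseteq A\subseteq\{v\cdot x\ge1-\gamma\},$$
*then $\mathbb E[(y\cdot x)1_A]\ge10^{-6}\mu^3\,\mathbb P(A)$.*

*Proof.* The set $A$ is increasing in every coordinate with $v_i\ge\gamma$. Hence $\mathbb E[x_i1_A]\ge0$ whenever $y_i>0$. Put $J=\{i:v_i>\mu/50\}$ and $S=\sum_{i\notin J}v_ix_i$. Let $p$ be the probability of $A$ given the coordinates outside $J$. Monotonicity and the Poincaré inequality on the cube give

$$\sum_{i\in J}\mathbb E[x_i1_A]\ge2\,\mathbb E\,p(1-p).\tag{11}$$

We have $\sum_{i\in J}v_ix_i\le-\mu$ with probability at least $1/4$. So $1-p\ge1/4$ when $S<1+\mu/2$. By symmetry, $p\ge1/2$ when $S\ge1+\gamma$.

Any subsum $S'$ of $S$ satisfies $\mathbb P(|S'|<0.4\mu)\ge\mu/20$. Indeed, if its standard deviation $r$ is at most $0.4\mu/\sqrt2$, this follows from Chebyshev's inequality. Otherwise the Berry–Esseen theorem, whose error here is at most $\mu/(50r)$, gives the lower bound $(0.11-0.04)\mu/r$.

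Stop the partial sums of $S$ when they first reach $1+\gamma$. The overshoot is at most $\mu/50$, and the remainder lies in $[0,0.4\mu)$ with probability at least $\mu/40$. Therefore

$$\mathbb P(1+\gamma\le S<1+\mu/2)\ge\frac\mu{40}\,\mathbb P(S\ge1+\mu/2).$$

It follows that $\mathbb E[p\,1_{S<1+\mu/2}]\ge\mu\,\mathbb P(A)/81$, so the right side of Eq 11 is at least $\mu\,\mathbb P(A)/162$. Finally, $y_i\ge3\cdot10^{-4}\mu^2$ on $J$. ∎

### Trapping at arbitrary load

*Proof of Theorem 3(a).* Put $\tau=\ell\sqrt\alpha$ and $\sigma^2=e^{-\tau^2/2}/\alpha$. Let $C_0$ be a large absolute constant. If the constant in Eq 6 is large enough, then $\tau\ge C_0$ and $\tau^2-4C_0\ln\tau\ge2\ln(1/\alpha)$. Thus

$$e^{-\tau^2/4}\le\sigma\le\tau^{-C_0}.$$

Below, $C$ denotes absolute constants independent of $C_0$. We choose $C_0$ so that each positive power of $\sigma$ that occurs beats each power of $\tau$ that occurs. Define

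$$s=\sigma^{1.5}K,\quad s_1=\sigma^{1.3}K,\quad\gamma=\sigma^{0.05},\quad\mu=\tau^{-9},\quad R^2=\frac1{1.6\ln(1/\sigma)} .$$

Integer rounding is immaterial and is omitted, so $\lambda=\tau/\sqrt K$. Note that $R$ is small, $R^2\ge2.5/\tau^2$ and $\ln(eN/s)\le\tau^2/2-3$.

**Step 1: typical patterns.** Let $d=K^{-1}\sum_kz^k$. Write $P$ for the uniform law on the cube and $P_K$ for the empirical law of the patterns. W.h.p. the following hold.

- **(i)** $\sigma/\tau^2\le\|d_+\|\le\sigma$, the vector $d_+$ has at most $s$ non-zero entries, and $\|d\|_\infty=o(1)$.
- **(ii)** Any $s$ entries of $d$ have average at most $-2/(\tau\sqrt K)$.
- **(iii)** For $s\le m\le K$, every submatrix of $X$ with at most $m$ rows and $m$ columns has norm at most $C\tau\sqrt m$.
- **(iv)** $|P_K(A)-P(A)|\le\gamma P(A)+\sigma^{1.2}$ for every Boolean combination $A$ of four halfspaces, each involving at most $s_1$ coordinates.

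For (i), the variables $\sqrt Kd_i$ are independent, uniformly subgaussian, and converge in law to $Z-\tau$. So the fraction of positive entries tends to $\Phi(-\tau)$, and $\|d_+\|^2\to G(-\tau)/\alpha$. Now use $G(-\tau)\sim\sqrt{2/\pi}\,\tau^{-3}e^{-\tau^2/2}$.

For (ii), Hoeffding's inequality bounds the failure probability by $\binom Ns e^{-s(\tau-2/\tau)^2/2}\le e^{-s}$.

For (iii), apply Hoeffding's inequality to the bilinear forms. Take a union bound over $m$, over at most $e^{m\tau^2}$ square submatrices, and over two $1/4$-nets of size $9^m$.

For (iv), we use the relative Vapnik–Chervonenkis inequality [19, Theorem 5.1]. If a class cuts at most $e^H$ subsets from any $2K$ points, then with probability at least $1-8e^{-H}$ all its members satisfy

$$|P_K(A)-P(A)|\le\sqrt{8H\max(P_K(A),P(A))/K}.$$

Sauer's lemma allows $H=C\tau^2s_1$. The deviation is then at most $\gamma P(A)+C\tau^2\sigma^{1.25}$, which gives (iv).

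**Step 2: the region.** Put $\hat d=d_+/\|d_+\|$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min(Nt_+/\sqrt s,1)$. We apply Lemma 1 to

$$F_1=\frac1{\sqrt s}\sum_i\psi(w_i),\qquad F_2=\|w\|^2,\qquad F_3=\sum_i(w_i-\mu/100)_+^3-\mu^4\,\hat d\cdot w .$$

The levels $(a_j,b_j)$ are $(3,4)$, $(0.9R^2,R^2)$ and $(2\mu,3\mu)$. Assumptions 1 and 2 hold, with constants depending on $\alpha$ and $\ell$. For $w\ge0$ we have $|w|/\sqrt s-1/2\le F_1\le|w|/\sqrt s$. Every $w\in\Omega$ therefore satisfies

$$|w|\le5\sqrt s,\qquad\lambda|w|\le1/2,\qquad\|w\|\le R,\qquad\|w\|_\infty\le2\tau^{-3}.$$

**Step 3: few patterns are learned in $\Omega$.** Fix $w\in\Omega$. Let $I$ be the set of learned patterns and $f=|I|/K$. Let $v$ retain the $s_1$ largest entries of $w$.

Sort the other entries and split them into consecutive blocks of size $s_1$. The Euclidean norms of these blocks sum to at most $|w|/\sqrt{s_1}\le5\sigma^{0.1}$. If $s_1$ patterns had $|(w-v)\cdot x^k|>\gamma$, then (iii) would give $\gamma\le C\tau\sigma^{0.1}$, which is false. Thus

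$$|h_k-v\cdot x^k|\le\gamma\quad\text{for all but at most }s_1\text{ patterns}.\tag{12}$$

Hoeffding's inequality gives $P(v\cdot x\ge1-\gamma)\le\sigma^{0.8(1-\gamma)^2}$. With (iv) and Eq 12, this yields

$$f\le\sigma^{0.79}.\tag{13}$$

In particular, $\Omega$ contains no solution.

Take $\xi_k=\nabla F_j\cdot z^k$. At least $K/2$ patterns are unlearned, and the matrix with rows $z^k$ has norm $O(\sqrt N)$. So the mean square and maximum conditions of Lemma 1 hold. Put

$$D=\frac1K\sum_{k\notin I}z^k=d-\frac1K\sum_{k\in I}z^k .$$

It remains to bound $\nabla F_j\cdot D$ by a negative constant whenever $F_j>a_j$.

**Step 4: the barrier for $F_1$.** Let $T$ be any set of $s$ coordinates. By (iii) and Eq 13,

$$\frac1{sK}\Big|\sum_{i\in T}\sum_{k\in I}z_i^k\Big|\le\frac{C\tau\sigma^{0.79}}{\sqrt s}+f\lambda\le\frac{C\tau\sigma^{0.04}}{\sqrt K}\le\frac1{\tau\sqrt K}.$$

By (ii), any $s$ entries of $D$ then have average at most $-1/(\tau\sqrt K)$.

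If $F_1>3$, at least $s$ weights exceed $\sqrt s/N$, since otherwise $|w|\le R\sqrt s+\sqrt s$. So $q=(\psi'(w_i))_i$ lies in $[0,1]^N$ and has $|q|\ge s$. The vector $sq/|q|$ is a convex combination of indicators of $s$-element sets. Hence

$$\nabla F_1\cdot D=\frac{q\cdot D}{\sqrt s}\le-\frac{\sigma^{0.75}}\tau .$$

**Step 5: the barrier for $F_2$.** We use Kolmogorov's lower exponential bound [20, Lemma 8.1]. There are absolute constants $C_1,c_1>0$ such that

$$P(v\cdot x>t)\ge\exp\big(-1.01\,t^2/(2\|v\|^2)\big)$$

whenever $t\ge C_1\|v\|$ and $t\|v\|_\infty\le c_1\|v\|^2$.

If $F_2>0.9R^2$, then $\|v\|^2\ge0.9R^2-25\sigma^{0.2}\ge0.89R^2$. The bound applies at $t=1+\gamma$, because $R$ is small and $\|v\|_\infty/\|v\|^2\le1/\tau$. It gives $P(v\cdot x\ge1+\gamma)\ge\sigma^{0.92}$. By (iv) and Eq 12, $f\ge\sigma^{0.95}$. Each learned pattern has $w\cdot z^k\ge1/2$, so

$$\tfrac12\nabla F_2\cdot D=w\cdot D\le R\|d_+\|-f/2\le-\sigma .$$

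**Step 6: the barrier for $F_3$.** Suppose $F_3>2\mu$. Then $\|w\|_\infty\ge\mu$, since $F_3\le\|w\|_\infty\|w\|^2$. Write $\nabla F_3=y-\mu^4\hat d$, where $y_i=3(w_i-\mu/100)_+^2$ and $|y|\le3R^2\le1$. The support of $y$ has size at most $10^4/\mu^2$, so for large $N$ it is retained in $v$. Lemma 6 therefore applies to $v$ and $y$.

Put $\chi=10^{-7}\mu^3$ and

$$A=\{v\cdot x\ge1+\gamma\}\cup\{v\cdot x\ge1-\gamma,\ y\cdot x<\chi\}.$$

This set makes the least favourable choice for patterns near threshold. Every pattern satisfying the inequality in Eq 12 has

$$(y\cdot x^k-\chi)1_{k\in I}\ge(y\cdot x^k-\chi)1_A(x^k).$$

Apply (iv) to $A$ and to the sets $A\cap\{x_i=\pm1\}$. Using $|y|\le1$ and then Lemma 6,

$$\frac1K\sum_{k\in I}(y\cdot x^k-\chi)\ge\mathbb E[(y\cdot x-\chi)1_A]-2\gamma P(A)-C\sigma^{1.2}\ge-C\sigma^{1.2}.$$

Since $\|d\|_\infty$ and $\lambda$ tend to zero, it follows that

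$$y\cdot D\le-\chi f+C\sigma^{1.2}+o(1).$$

On the other hand, (i) and (iii) give

$$\hat d\cdot D\ge\|d_+\|-\frac1K\sum_{k\in I}\hat d\cdot x^k\ge\frac\sigma{\tau^2}-C\tau(f+\sigma^{1.5}).$$

As $C\tau\mu^4\le\chi$, the terms in $f$ have a non-positive sum, and

$$\nabla F_3\cdot D\le-\frac{\mu^4\sigma}{\tau^2}+C\sigma^{1.2}+o(1)\le-\frac{\mu^4\sigma}{2\tau^2}.$$

All three barriers hold. By Lemma 1, w.h.p. the weights stay for $\exp(c\,\theta/\epsilon)$ updates in $\Omega$, which contains no solution. ∎
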